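# Limiting and Approximate Subgradient Criteria in Cone-Constrained Optimization Fail Unless the Decision Space and Its Dual Are Asplund

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitzian cone constraints with a finite-dimensional decision space and an arbitrary Banach range, Mordukhovich and Nghia estimated the modulus of metric regularity by regular subgradients of scalarizations. They indicated that the argument extends to Asplund decision spaces. We show that this extension is false, even with the larger limiting subdifferential or Ioffe's approximate subdifferential. On every Banach space $X$ such that $X$ or $X^*$ is not Asplund, in particular on $c_0$, we construct a Lipschitzian mapping $f\colon X\to\mathcal C[0,1]$ for which the system $f(x)\le0$ is not metrically regular at a feasible point. Yet every approximate subgradient of every average of the constraints, at every point, has norm at least one. The construction also excludes Lagrange multipliers with residuals small in norm. On all remaining Banach spaces both criteria hold, so the class of counterexamples is exact.

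**Key words:** cone-constrained optimization, infinite programming, limiting subdifferential, approximate subdifferential, metric regularity, Asplund spaces

**MSC subject classifications:** 49J52, 49J53, 90C34, 90C48, 46B22

## 1 Introduction

This paper concerns the *cone-constrained program*
$$\text{minimize }\ \vartheta(x)\ \text{ subject to }\ f(x)\in-\Theta,\tag{1.1}$$
where $X,Y$ are Banach spaces, $\Theta\subset Y$ is a closed convex cone, and $\vartheta\colon X\to\mathbb R$ and $f\colon X\to Y$ are locally Lipschitzian. When $\Theta$ is the positive cone of $Y=\mathcal C[0,1]$, this is an *infinite program* with constraints $f(x)(t)\le0$, $t\in[0,1]$.

Let $\Theta_+$ be the positive polar cone of $\Theta$, let $\Xi:=\{y^*\in\Theta_+\mid\|y^*\|=1\}$, and put $F(x):=f(x)+\Theta$. Denote by $\operatorname{reg}F(\bar x,0)$ the infimum of the numbers $\kappa>0$ such that $d(x;F^{-1}(y))\le\kappa\,d(y;F(x))$ for all $(x,y)$ near $(\bar x,0)$. Given a subdifferential $\partial_\bullet$, consider two assertions about the space $X$.

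**(R)** For all $Y,\Theta,f$ and every feasible point $\bar x$,
$$\operatorname{reg}F(\bar x,0)\le\inf_{\varepsilon>0}\sup\Big\{\frac1{\|x^*\|}\ \Big|\ x^*\in\partial_\bullet\langle y^*,f\rangle(x),\ x\in\mathbb B_\varepsilon(\bar x),\ y^*\in\Xi,\ |\langle y^*,f(\bar x)\rangle|<\varepsilon\Big\}.\tag{1.2}$$

**(L)** For every local solution $\bar x$ of any program (1.1) and every $\varepsilon>0$, there are $x\in\mathbb B_\varepsilon(\bar x)$, $\lambda\ge0$, and $y^*\in\Theta_+$ with
$$\lambda+\|y^*\|=1,\qquad|\langle y^*,f(\bar x)\rangle|\le\varepsilon,\qquad d\big(0;\partial_\bullet(\lambda\vartheta+\langle y^*,f\rangle)(x)\big)\le\varepsilon.$$

Both assertions become weaker when the subdifferential is enlarged.

The standard calculus of regular subgradients yields such conclusions when both $X$ and $Y$ are Asplund [16]. This excludes the range spaces of infinite programming. Mordukhovich and Nghia [17] removed the restriction on $Y$. They proved (R) for regular subgradients when $\dim X<\infty$ [17, Theorem 6.1], remarking that the proof carries over to Asplund spaces $X$. For Asplund $X$ they obtained a multiplier rule with a residual small in the weak\* topology [17, Theorem 5.2]. The general supremum rules of Pérez-Aros [18] also involve weak\* closures.

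Outside the Asplund setting the usual nonconvex tool is Ioffe's *approximate subdifferential* [9], which has a full calculus on every Banach space. Its scalarized chain and multiplier rules in [8, 13] assume that $f$ is compactly Lipschitzian in a suitable sense. The conditions in [10, 20] use normals to graphs or epigraphs instead of subgradients of Lagrangians. It is therefore natural to ask whether limiting or approximate subgradients give (R) and (L) for all Lipschitzian data, at least on Asplund spaces.

Our main result, Theorem 5.1, gives a negative answer whenever $X$ or $X^*$ is not Asplund. Theorem 7.2 then shows that, for each of the three subdifferentials, (R) and (L) hold exactly when both spaces are Asplund. The sufficiency part involves only regular subgradients and is included to show that the main result is sharp. The finite-dimensional and weak\* results of [17] are not affected.

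The difficulty is that regular subgradients of large norm may converge weak\* to zero. To exclude small limiting subgradients, we need finitely many descent directions that serve a whole neighborhood of each point.

Our constraints are modifications of $-|s-\sigma(t)|$, where $s$ is a real variable and $\sigma$ is an increasing profile depending on the other variables. By the intermediate value theorem, one of these constraints vanishes. An average of them can nevertheless be decreased: we move $s$ if the vanishing constraint carries most of the weight, and otherwise we stretch the profile around $s$. A densely branching tree supplies all the required stretchings. Most of the work consists in making the resulting descent directions locally finite.

The paper is organized as follows. Section 2 collects preliminaries. Section 3 embeds the tree in a quotient space, Section 4 regularizes it, and Section 5 proves the main result. Section 6 treats supremum functions on the remaining spaces. Section 7 gives the applications to well-posedness and optimality conditions.

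All spaces are real. We write $\mathbb B_X$ for the closed unit ball and $\mathbb B_r(x)$ for closed balls. The symbol $[\mathcal P]$ equals $1$ if the statement $\mathcal P$ holds and $0$ otherwise. In (1.2) we use $1/0=\infty$ and $\sup\emptyset=0$.

## 2 Tools of Variational Analysis

Let $g$ be locally Lipschitzian. Its *regular subdifferential* $\widehat\partial g(x)$ consists of all $x^*$ with
$$g(x+u)\ge g(x)+\langle x^*,u\rangle-o(\|u\|).$$
The *limiting subdifferential* $\partial g(x)$ consists of the weak\* limits of sequences $x_n^*\in\widehat\partial g(x_n)$ with $x_n\to x$. For a finite-dimensional subspace $L$, put
$$\partial_L^-g(x):=\Big\{x^*\ \Big|\ \langle x^*,u\rangle\le\liminf_{\tau\downarrow0}\frac{g(x+\tau u)-g(x)}\tau\ \text{ for all }u\in L\Big\}.$$
The *approximate subdifferential* is
$$\partial_Ag(x):=\bigcap_L\ \bigcap_{\varepsilon>0}\ \mathrm{cl}^*\bigcup_{x'\in\mathbb B_\varepsilon(x)}\partial^-_Lg(x').$$
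Clearly $\widehat\partial g\subset\partial g\subset\partial_Ag$.

We call $u$ a *$c$-descent direction* for $g$ at $x$ if
$$g(x'+\tau u)\le g(x')-c\tau\quad\text{for all }x'\text{ near }x\text{ and all small }\tau>0.$$
For a continuous convex function $g$, this holds whenever
$$g(x+\tau_0u)<g(x)-c\tau_0\quad\text{for some }\tau_0>0.\tag{2.1}$$
We say that $g$ is *$c$-steep* at $x$ if, near $x$, it is the minimum of finitely many functions, each having a $c$-descent direction at $x$ in $\mathbb B_X$.

**Proposition 2.1 (subgradients of steep functions).** *If $g$ is $c$-steep at $x$, then $\|x^*\|\ge c$ for all $x^*\in\partial_Ag(x)$.*

**Proof.** Let $u_1,\dots,u_k$ be the directions, and let $L$ be their span. At each $x'$ near $x$ one of the functions attains the minimum. Hence $\partial_L^-g(x')$ lies in the set $\{x^*\mid\min_i\langle x^*,u_i\rangle\le-c\}$. This set is weak\* closed, so it contains $\partial_Ag(x)$. $\triangle$

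A Banach space is *Asplund* if its separable subspaces have separable duals. This property passes to quotients, and a space with separable dual has an equivalent norm that is $C^1$ off the origin [5].

On Asplund spaces we use the *fuzzy sum rule* [6], [16, Theorem 2.33]. If $g_1$ is locally Lipschitzian, $g_2$ is lower semicontinuous, and $\varepsilon>0$, then each $x^*\in\widehat\partial(g_1+g_2)(x)$ satisfies
$$x^*\in\widehat\partial g_1(x_1)+\widehat\partial g_2(x_2)+\varepsilon\mathbb B_{X^*}\quad\text{for some }x_1,x_2\in\mathbb B_\varepsilon(x).\tag{2.2}$$

**Proposition 2.2 (separable biduals).** *Both $X$ and $X^*$ are Asplund if and only if every closed separable subspace of $X$ has a separable bidual.*

**Proof.** Suppose both spaces are Asplund and $X_0\subset X$ is separable. Then $X_0^*$ is a separable quotient of $X^*$, so $X_0^{**}$ is separable.

Conversely, separability of $X_0^{**}$ implies that of $X_0^*$, so $X$ is Asplund. A separable subspace of $X^*$ is normed by some separable $X_0\subset X$. It therefore embeds in $X_0^*$ and has a separable dual. $\triangle$

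## 3 A Tree of Increasing Profiles

Let $\mathcal N$ be the set of finite sequences, called *nodes*, of rational triples $(\alpha,s,\rho)$ with $\alpha\ge0$ and $\rho>0$. Write $\nu\le\nu'$ if $\nu$ is an initial segment of $\nu'$. Let $1_\nu$ be the unit vectors of $\ell_1(\mathcal N)$, and define
$$o_\emptyset:=0,\qquad o_{\nu^\frown(\alpha,s,\rho)}:=o_\nu+\alpha1_\nu,\qquad\mathbb T:=\mathrm{cl}\bigcup_{\nu\in\mathcal N}\big(o_\nu+[0,\infty)1_\nu\big).$$
Each ray is attached at one point and uses a new coordinate. Thus $\mathbb T$ is a complete $\mathbb R$-tree, of the kind used in [12]. Complete $\mathbb R$-trees are hyperconvex [14]. Hence a Lipschitzian mapping from a subset of a metric space into $\mathbb T$ extends to the whole space with the same constant [1].

Let $\zeta\colon\mathbb R\to[-1,1]$ be the odd function that vanishes on $[0,1]$, equals $1$ on $[2,\infty)$, and is affine on $[1,2]$. Define $v_\nu\in\mathcal C[0,1]$ and $\sigma\colon\mathbb T\to\mathcal C[0,1]$ recursively by $v_\emptyset:=0$ and
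$$\sigma(a)(t):=2t-1+\sum_\nu a_\nu v_\nu(t),\qquad v_\nu:=\zeta\Big(\frac{\sigma(o_\nu)-s}\rho\Big)\ \text{ if }\nu\text{ ends with }(\alpha,s,\rho).\tag{3.1}$$
The recursion is legitimate because $o_\nu$ is supported on proper initial segments of $\nu$. By induction each $v_\nu$ is nondecreasing. Hence $\sigma$ is $1$-Lipschitzian and every profile $\sigma(a)$ is *strictly increasing*.

We embed $\mathbb T$ by summing vectors along branches, as is done for discrete trees in [2, 3]. The vectors come from Stegall's theorem [19, Theorem 1], which we use in the following form. If $V$ is separable, $V^*$ is nonseparable, and $\varepsilon>0$, then there are norm-one functionals $x^*_\omega$, depending weak\* continuously on $\omega\in\{0,1\}^{\mathbb N}$, and vectors $x_e$, indexed by finite binary words $e$, such that $\|x_e\|\le1+\varepsilon$ and
$$\sum_e\ \sup_\omega\big|\langle x^*_\omega,x_e\rangle-[\,\omega\text{ begins with }e\,]\big|<\varepsilon.\tag{3.2}$$

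**Proposition 3.1 (embedding modulo a nonreflexive subspace).** *Let $X_0$ be separable with $X_0^{**}$ nonseparable. Then there are a closed nonreflexive subspace $W\subset X_0$ and a linear operator $E\colon\ell_1(\mathcal N)\to X_0$ with $\|E\|\le2$ such that*
$$d(Ea-Ea';W)\ge\|a-a'\|/20\quad\text{for all }a,a'\in\mathbb T.$$

**Proof.** Identify the set of triples with $\mathbb N$ and put $\varepsilon:=1/100$. We construct $W$, vectors $u_\nu\in2\mathbb B_{X_0}$, and functionals $y_\nu^*\in W^\perp$ of norm at most $3$. The numbers $\langle y^*_\nu,u_{\nu'}\rangle$ will be within $5\varepsilon$ of $[\nu'\le\nu]$ in Case 1, and of $[\nu\le\nu']$ in Case 2.

*Case 1: $X_0^*$ is nonseparable.* Apply (3.2) to $X_0$, and let $W$ be the closed span of the vectors $x_{0^n}$, $n\ge1$. A weak cluster point $x$ of this sequence would satisfy $\langle x^*_\omega,x\rangle=[\omega=000\ldots]$, contrary to continuity in $\omega$. So $W$ is not reflexive.

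Consider a finite sum $w=\sum\beta_nx_{0^n}$ and put $\beta:=\max|\beta_n|$. Testing with $\omega=0^k1\ldots$ gives $|\beta_1+\dots+\beta_k|\le\|w\|+\varepsilon\beta$, whence $\beta\le3\|w\|$. If $\omega$ begins with $1$, it follows that $|\langle x^*_\omega,w\rangle|\le3\varepsilon\|w\|$. Thus $x^*_\omega$ lies within $3\varepsilon$ of $W^\perp$.

For $\nu=(n_1,\dots,n_k)$, put $e(\nu):=1\,0^{n_1}1\cdots0^{n_k}1$ and $u_\nu:=x_{e(\nu)}$. Choose $y_\nu^*\in W^\perp$ within $3\varepsilon$ of $x^*_{e(\nu)000\ldots}$. These elements have the required properties.

*Case 2: $X_0^*$ is separable.* Apply (3.2) to $X_0^*$, obtaining $x_e^*\in X_0^*$ and $x_\omega^{**}\in X_0^{**}$. Fix $x^{**}\in X_0^{**}\setminus X_0$ and a dense sequence $(z_i^*)$ in $X_0^*$. Enumerate the nodes as $\nu_1,\nu_2,\dots$ with parents before children. We choose words $e(\nu)$ inductively, writing $\hat e(\emptyset)$ for the empty word and $\hat e(\nu^\frown n):=e(\nu)0^n1$.

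At step $k$, the functionals annihilating $x^{**}$ and the previously chosen vectors $u_{\nu_i},w_i$, $i<k$, form a closed subspace of finite codimension in $X_0^*$. Among the words $\hat e(\nu_k)0^i1$, $i\in\mathbb N$, there are therefore two distinct ones, $e(\nu_k)$ and $e'(\nu_k)$, such that $x^*_{e(\nu_k)}-x^*_{e'(\nu_k)}$ is within $\varepsilon$ of an element $y^*_{\nu_k}$ of this subspace. By Helly's lemma choose

- $u_{\nu_k}\in2\mathbb B_{X_0}$ agreeing with $x^{**}_{e(\nu_k)000\ldots}$ on $y^*_{\nu_1},\dots,y^*_{\nu_k}$;
- $w_k\in X_0$ of norm at most $\|x^{**}\|+1$ agreeing with $x^{**}$ on these functionals and on $z_1^*,\dots,z_k^*$.

All $y^*_\nu$ vanish on the closed span $W$ of $(w_k)$. Since $w_k\to x^{**}$ weak\*, the space $W$ is not reflexive. The sequence $e(\nu')000\ldots$ begins with $e(\nu)$ exactly when $\nu\le\nu'$, and it never begins with $e'(\nu)$. This gives the required value of $\langle y^*_{\nu_i},u_{\nu_k}\rangle$ for $i\le k$. For $i>k$ that value is $0=[\nu_i\le\nu_k]$.

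In both cases put $E1_\nu:=u_\nu$. By density we may assume that $a,a'$ lie on the rays of nodes $\nu',\nu''$. Let $\nu$ be the longest common initial segment of these nodes. Then
$$a-a'=\beta_01_\nu+b'-b'',$$
where $b',b''\ge0$ are supported on the initial segments of $\nu',\nu''$, respectively, strictly beyond $\nu$.

In Case 1, testing $E(a-a')$ with $y_\nu^*,y^*_{\nu'},y^*_{\nu''}$ gives approximately
$$\beta_0,\qquad\beta_0+\|b'\|,\qquad\beta_0-\|b''\|.$$
In Case 2, testing with $y^*_\nu$ and with the functionals of the children of $\nu$ leading to $\nu',\nu''$, when these exist, gives approximately
$$\beta_0+\|b'\|-\|b''\|,\qquad\|b'\|,\qquad-\|b''\|.$$
The errors are at most $5\varepsilon\|a-a'\|$. In each triple one number has modulus at least $\|a-a'\|/5$. Since $\frac13(\frac15-5\varepsilon)=\frac1{20}$, the estimate follows. $\triangle$

## 4 Locally Finite Regularization

The following setting is used in this section and the next.

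**Standing Assumptions.** The Banach space $X_1$ has a closed separable subspace $X_0$ with nonseparable bidual, and $W,E$ are given by Proposition 3.1. We denote by $q\colon X_1\to Z:=X_1/W$ the quotient mapping and put
$$Z_0:=q(X_0),\qquad M:=qE(\mathbb T),\qquad D(z):=d(z;M).$$
We fix a $20$-Lipschitzian extension $R\colon Z\to\mathbb T$ of $(qE|_{\mathbb T})^{-1}$ and put $S:=\sigma\circ R$. The set $\Omega:=\mathbb R\times Z\times[0,\infty)$ carries the sum metric.

At each height $h>0$ we replace $D$ by a penalty that is steep except on a locally finite family of rays. Along these rays the profile is stretched around the current value of $s$.

**Proposition 4.1 (descent or stretching).** *There is an absolute constant $C_0$ with the following property. For every rational $\eta\in(0,1/20]$ there are $C_0$-Lipschitzian mappings $P\colon\Omega\to\mathbb R$ and $\widetilde S\colon Z\times[0,\infty)\to\mathcal C[0,1]$ with*
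$$P(0,0,0)=0,\qquad P(p,z,h)\ge-h,\qquad\widetilde S(z,0)=S(z).$$
*Moreover, near each point $\omega=(\eta s,z,h)$ with $z\in Z_0$ and $h>0$, the function $P$ is the minimum of finitely many $C_0$-Lipschitzian functions $Q$, each of one of the following types.*

**(i)** *There is $u\in\mathbb B_{Z_0}$ such that $(0,u,0)$ is a $\frac12$-descent direction for $Q$ at $\omega$.*

**(ii)** *We have $D(z)\le h$, and there is a node $\nu$ such that $u:=qE1_\nu$ satisfies*
$$Q(p',z'+\tau u,h')\le Q(p',z',h')+\eta\tau,\qquad\widetilde S(z'+\tau u,h'')=\widetilde S(z',h')+\tau v_\nu\tag{4.1}$$
*for $(p',z',h')$ near $\omega$, $h''$ near $h$, and small $\tau>0$. In addition, $y:=\widetilde S(z,h)-s$ satisfies*
$$v_\nu(t)\ne0\ \Rightarrow\ y(t)\operatorname{sign}v_\nu(t)\ge\frac h{11\eta},\qquad\quad|y(t)|>\frac{3h}{4\eta}\ \Rightarrow\ |v_\nu(t)|=1.\tag{4.2}$$

**Proof.** *Step 1: cells and rays.* Take a dense sequence $\omega_j=(p_j,z_j,h_j)$, $j\ge1$, in $\mathbb R\times Z_0\times(0,\infty)$ with $p_j,h_j$ rational. Using balls of $\Omega$, put
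$$r_j:=\frac{h_j}{400},\qquad s_j:=\frac{p_j}\eta,\qquad\rho_j:=\frac{h_j}{5\eta},\qquad U_j:=\mathbb B_{r_j}(\omega_j)\setminus\bigcup_{i<j}\mathbb B_{r_i}(\omega_i).$$
The points $o_\nu$ for nodes ending with a triple $(\alpha,s_j,\rho_j)$ are dense in $\mathbb T$. Choose such a node $\nu_j$ so that $m_j:=qEo_{\nu_j}$ satisfies $\|z_j-m_j\|\le D(z_j)+r_j$. Write $u_j:=qE1_{\nu_j}$ and $v_j:=v_{\nu_j}$. Then $\|u_j\|\ge1/20$, and
$$m_j+\tau u_j\in M,\qquad S(m_j+\tau u_j)=S(m_j)+\tau v_j\quad\text{for }\tau\ge0.\tag{4.3}$$

The space $Z_0$ is infinite-dimensional because it contains a bi-Lipschitz copy of $\mathbb T$. Choose inductively $e_j^*\in Z^*$ and $e_j\in2\mathbb B_{Z_0}$ with $\|e_j^*\|=1=\langle e^*_j,e_j\rangle$ such that $e_j^*$ vanishes on $z_i,m_i,u_i$ for $i\le j$ and on $e_i$ for $i<j$. Since $(z_i)$ is dense in $Z_0$, we have $e_j^*\to0$ pointwise on $Z_0$.

Extend the notation to negative indices by $e_{-j}:=-e_j$ and $e^*_{-j}:=-e^*_j$, leaving all other data unchanged. For $j\ne0$ define
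$$c_j:=m_j+2r_je_j,\qquad\Gamma_j:=c_j+[0,\infty)u_j.$$
The functional $e_j^*$ equals $2r_j$ on $\Gamma_j$, equals $-2r_j$ on $\Gamma_{-j}$, and vanishes on $\Gamma_i$ for $|i|<|j|$. Thus
$$d(\Gamma_i,\Gamma_j)\ge2r_j\quad\text{if }i\ne j\text{ and }|i|\le|j|.\tag{4.4}$$

*Step 2: the profile.* Choose $u_j^*\in Z^*$ with $\langle u^*_j,u_j\rangle=1$ and $\|u_j^*\|\le20$. Put
$$\beta_j(z,h):=\min\Big\{1,\ \Big(2-\frac{10\,d(z;\Gamma_j)}{r_j}\Big)^+,\ \Big(2-\frac{4|h-h_j|}{h_j}\Big)^+\Big\},$$
$$\widetilde S(z,h):=S(z)+\sum_{j\ne0}\beta_j(z,h)\big(S(m_j)+\langle u_j^*,z-c_j\rangle v_j-S(z)\big).$$
If $\beta_i$ and $\beta_j$ are positive at the same point, then $r_i<3r_j$ and hence $d(\Gamma_i,\Gamma_j)<r_j$. By (4.4), the sets $\{\beta_j>0\}$ are therefore disjoint.

The factor multiplying $\beta_j$ is $40$-Lipschitzian. By (4.3), its norm is at most $100r_j$ on $\{\beta_j>0\}$. Since $\beta_j$ is $10/r_j$-Lipschitzian, each summand is $1040$-Lipschitzian. By disjointness, $\widetilde S$ is Lipschitzian with an absolute constant. All summands vanish at $h=0$.

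*Step 3: the penalty.* For $\omega=(p,z,h)\in\Omega$ put $\theta_j(z):=\min\{\langle e_j^*,z\rangle,r_j\}$ and
$$g_j(\omega):=D(z)+2d(\omega;U_j)-20\,\theta_j(z),$$
$$k_j(\omega):=\min_{\tau\ge0}\big(\|z-c_j-\tau u_j\|+\eta\tau\big)+|p-p_j|+|h-h_j|+5r_j-40\,\theta_j(z).$$
We omit $g_j$ when $U_j=\emptyset$. Let $P$ be the infimum of all these $41$-Lipschitzian functions.

The first term of $k_j$ lies between $D(z)-4r_j$ and $D(z)+2\|z-z_j\|+5r_j$. Also, $d(\omega,\omega_j)\le d(\omega;U_j)+r_j$. It follows that
$$k_j\ge D+r_j+|h-h_j|-40\,\theta_j,\qquad k_j\le g_j+12r_j-20\,\theta_j.\tag{4.5}$$
Both $g_j$ and $k_j$ are at least $|h-h_j|-40r_j\ge-h$, so $P\ge-h$. On $U_j$ one of $g_j,g_{-j}$ is at most $D$. Hence $P\le D$ on the union of the balls $\mathbb B_{r_j}(\omega_j)$. By continuity, $P(0,0,0)=0$.

Now fix $\omega=(\eta s,z,h)$ with $z\in Z_0$ and $h>0$. It is an interior point of some $\mathbb B_{r_i}(\omega_i)$. Near $\omega$ we therefore have $P\le D$, and the distances to the sets $U_j$ with $|j|>i$ have a common positive lower bound. Moreover, $r_j+|h'-h_j|\ge h'/400$ for all $h'$, and
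$$\theta_j(z')\le|\langle e_j^*,z\rangle|+\|z'-z\|,\qquad\langle e_j^*,z\rangle\to0.$$
By (4.5), there is a neighborhood of $\omega$ on which $g_j>D$ and $k_j>D$ for all large $|j|$. Consequently $P$ is, near $\omega$, the minimum of the finitely many functions $g_j,k_j$ that equal $P$ at $\omega$.

*Step 4: the two types.* Suppose that $g_j(\omega)=P(\omega)$. The second inequality in (4.5) gives $\theta_j(z)<r_j$, so $\theta_j=e_j^*$ near $z$. Then (i) holds with $u=e_j/2$.

Suppose next that $k_j(\omega)=P(\omega)$ and $z\notin\Gamma_j$. Let $\bar z\in\Gamma_j$ realize the minimum in the definition of $k_j$. Since $\theta_j(\bar z)=r_j$, replacing $z$ by $\bar z$ lowers $k_j$ by at least $\|z-\bar z\|$. The function $k_j$ is convex, so (i) follows from (2.1).

Finally, suppose that $k_j(\omega)=P(\omega)$ and $z=c_j+\tau_0u_j\in\Gamma_j$. Since $\eta\le\|u_j\|$, the first term of $k_j(\omega)$ equals $\eta\tau_0$. The inequalities $k_j(\omega)\le D(z)\le4r_j$ yield
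$$\eta\tau_0+\eta|s-s_j|+|h-h_j|\le h_j/10.$$
Thus $D(z)\le h$, and $\beta_j=1$ near $(z,h)$. Together with $\langle e_j^*,u_j\rangle=0$, this gives (4.1) for $\nu=\nu_j$. We also obtain
$$y=S(m_j)+\tau_0v_j-s,\qquad\tau_0+|s-s_j|\le\rho_j/2.$$
If $v_j(t)\ne0$, then (3.1) gives $y(t)\operatorname{sign}v_j(t)\ge\rho_j/2\ge h/(11\eta)$. If $|v_j(t)|<1$, then $|y(t)|\le3\rho_j\le2h/(3\eta)$. This proves (4.2). $\triangle$

## 5 Irregular Systems with Steep Scalarizations

We can now prove the main result. The nonreflexive subspace $W$ supplies the descent directions at height zero, where Proposition 4.1 gives none.

**Theorem 5.1 (irregularity undetected by approximate subgradients).** *Let $X$ be a Banach space such that $X$ or $X^*$ is not Asplund. Then there is a Lipschitzian mapping $f\colon X\to\mathcal C[0,1]$ with the following properties.*

**(a)** *We have $f(0)\le0$, and $\max_tf(x)(t)\ge0$ for all $x$ near $0$.*

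**(b)** *For every probability measure $\mu$ on $[0,1]$, the function $\langle\mu,f\rangle$ is $1$-steep at every point of $X$. In particular, all its regular, limiting, and approximate subgradients have norm at least $1$.*

**Proof.** Write $X\cong\mathbb R\times X_1$ with a closed hyperplane $X_1$. By Proposition 2.2, $X_1$ satisfies the standing assumptions. It suffices to work on $\mathbb R\times X_1$ with the sum norm and to obtain $c$-steepness for a fixed $c>0$, since $f$ can then be multiplied by a constant.

*Step 1: construction.* Put $w(x):=x-ER(qx)$ for $x\in X_1$. This mapping is Lipschitzian and satisfies
$$w(x+\xi)=w(x)+\xi\ \text{ for }\xi\in W,\qquad\|qw(x)\|\le41\,D(qx).\tag{5.1}$$
The inequality holds because the $41$-Lipschitzian mapping $z\mapsto z-qER(z)$ vanishes on $M$.

Since $W$ is not reflexive, James's characterization of reflexivity [11] and the Hahn–Banach theorem give $\xi_m\in2\mathbb B_W$ and $\xi^*_n\in\mathbb B_{X_1^*}$ with
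$$\langle\xi_n^*,\xi_m\rangle=[n\le m]\quad\text{for }n,m\ge1.$$
For $d>0$ define $\xi^*(d)$ by $\xi^*(2^{-n}):=\xi_n^*$, affine interpolation, and $\xi^*(d):=\xi_1^*$ for $d\ge1/2$. Let
$$\chi(r):=\min\Big\{1,\frac1{32}\log^+\frac1r\Big\},\quad\chi(0):=1,\qquad b(d,w):=\chi\Big(\frac{\|w\|}d\Big)\langle\xi^*(d),w\rangle,$$
and put $b(d,w):=0$ for $d\le0$.

We have $b(d,w)=0$ whenever $d\le\|w\|$. Almost everywhere, $|r\chi'(r)|\le1/32$ and the derivative of $\xi^*(d)$ has norm at most $4/d$. Hence $b$ is $5$-Lipschitzian in each variable. Differentiating along $\xi_m$ gives, for $\tau\ge0$,
$$b(d,w+\tau\xi_m)-b(d,w)\ \begin{cases}\ge-\tau/16&\text{always},\\ =\tau&\text{if }d\ge2^{-m}\text{ and }\|w\|+2\tau\le e^{-32}2^{-m}.\end{cases}\tag{5.2}$$

Let $C\ge\max\{C_0,41\}$ be a Lipschitz constant of $w(\cdot)$. Put
$$A_1:=4C+4,\qquad A_2:=2(A_1+2)C,\qquad\gamma:=\frac1{200C^3},$$
and fix a positive rational $\eta\le\gamma/(48A_2C)$. Take $P$ and $\widetilde S$ from Proposition 4.1. The function $G(d,w):=d+\gamma b(d,w)$ increases in $d$ at a rate between $1/2$ and $3/2$, and $G(0,w)=0$. With the abbreviations
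$$z:=qx,\qquad w:=w(x),\qquad h:=\eta\|w\|,\qquad d_t:=|s-\widetilde S(z,h)(t)|,$$
define
$$f(s,x)(t):=-G(d_t,w)+A_1P(\eta s,z,h)+A_2h+A_3\,d(x;X_0).\tag{5.3}$$
Here $A_3:=2K+2$, where $K$ is a Lipschitz constant of the sum of the first three terms.

*Step 2: proof of* (a). We have $f(0,0)(t)=-|2t-1|$. For $(s,x)$ near the origin, the intermediate value theorem gives $t$ with $d_t=0$. For this $t$,
$$f(s,x)(t)\ge(A_2-A_1)h\ge0.$$

*Step 3: reduction for* (b). Fix $\mu$ and $(s,x)$. If $x\notin X_0$, then by (2.1) the function $d(\cdot\,;X_0)$ has a unit $\frac12$-descent direction at $x$. By the choice of $A_3$, this is a $1$-descent direction for $\langle\mu,f\rangle$.

Assume from now on that $x\in X_0$. All directions below lie in $\mathbb R\times X_0$ and have norm at most $2$. The last term of (5.3) is constant along them and can be ignored. We show that the remaining function is locally a finite minimum of functions having such $\eta$-descent directions. This gives $\eta/2$-steepness.

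Let $Q$ be either $P$ or one of its local pieces, and regard
$$H:=-\int G(d_t,w)\,d\mu(t)+A_1Q(\eta s,z,h)+A_2h$$
as a function of four independent variables $(s,z,w,h)$. The integral is $2C$-Lipschitzian in $z$ and in $h$, and $\gamma C$-Lipschitzian in $w$. Hence $H$ increases in $h$ at a rate between $A_2/2$ and $3A_2/2$. Along our directions, $w$ moves with speed at most $2C$ and $h$ with speed at most $2C\eta$. The variation of $h$ thus contributes at most $3A_2C\eta$ to the rate of change of $H$. All rates below are upper bounds for difference quotients, valid throughout a neighborhood of $(s,x)$.

*Step 4: points with $w\ne0$.* By Proposition 4.1, it suffices to treat each local piece $Q$.

If $Q$ is of type (i), lift $u$ to a vector of $X_0$ of norm at most $2$. Along this vector the rate of $H$ is at most
$$-A_1/2+2C+2\gamma C^2+3A_2C\eta\le-1.$$

Suppose that $Q$ is of type (ii). Put
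$$T:=\{t\mid d_t>\tfrac34\|w\|\},\qquad\theta:=\mu(T),$$
with $d_t$ and $w$ evaluated at the fixed point. For $t\notin T$, the function $b$ vanishes near $(d_t,w)$, uniformly in $t$. Hence the local Lipschitz constant of $H$ in $w$ is at most $\gamma C\theta$.

If $\theta\ge20A_2C\eta$, move along $E1_\nu$. By (4.1) and (4.2), each $d_t$ increases at the rate $|v_\nu(t)|$, and this rate equals $1$ on $T$. The rate of $H$ is therefore at most
$$-\theta/2+2\gamma C^2\theta+A_1\eta+3A_2C\eta\le-\theta/4+4A_2C\eta\le-\eta.$$

If $\theta<20A_2C\eta$, we lower the height instead. By (5.1) and $D(z)\le h$, we have $\|qw\|\le C\eta\|w\|<\|w\|/4$. Choose $\xi\in W$ with $\|w-\xi\|<\|w\|/4$, and move along $-\xi/\|w\|$. Then $s$ and $z$ stay fixed, and $w$ moves with speed at most $2$. By (2.1), $h$ decreases at a rate of at least $\eta/2$. The rate of $H$ is at most
$$-A_2\eta/4+2\gamma C\theta\le-A_2\eta/4+40\gamma A_2C^2\eta\le-\eta.$$

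*Step 5: points with $w=0$.* Take $Q=P$. Now $h=0$, and the profile $\widetilde S(z,0)=S(z)$ is strictly increasing. Thus $d_t=0$ for at most one $t$.

If $\mu\{t\mid d_t>0\}>1/8$, choose $m$ with $\mu\{t\mid d_t>2^{1-m}\}>1/8$ and move along $\xi_m$. Again $s$ and $z$ stay fixed. By (5.2), the rate of $H$ is at most
$$-\gamma\Big(\frac18-\frac1{16}\Big)+\frac{3A_2}2\cdot2\eta\le-\frac\gamma{32}\le-\eta.$$

Otherwise there is $t_0$ with $\mu(\{t_0\})\ge7/8$. Since $G(|r|,w)=\max\{G(r,w),G(-r,w)\}$, we have $H=\min\{H^+,H^-\}$, where $H^\pm$ is obtained by replacing $d_{t_0}$ with $\pm(s-\widetilde S(z,h)(t_0))$. In the direction $(\pm1,0)$, the rate of $H^\pm$ is at most
$$-\frac78\cdot\frac12+\frac18\cdot\frac32+A_1C\eta\le-\frac18\le-\eta.$$

This proves steepness at every point. The assertion about subgradients follows from Proposition 2.1. $\triangle$

The last case uses two opposite directions, so it relies on the nonconvexity of $\partial$ and $\partial_A$. The theorem makes no assertion about Clarke's generalized gradient.

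## 6 Subgradients of Supremum Functions

This section shows that no mapping as in Theorem 5.1 exists on the remaining spaces. We start with a form of the multidirectional mean value inequality of Clarke and Ledyaev [4].

**Lemma 6.1 (descent within a convex set).** *Let $X$ be Asplund, let $V\subset\mathbb B_X$ be nonempty, closed, and convex, and let $g$ be Lipschitzian on an open set containing $\mathbb B_r(a)$. Suppose that $\inf_{u\in V}\langle x^*,u\rangle\le-c$ for every regular subgradient $x^*$ of $g$ on this set. Then $\inf_{u\in V}g(a+ru)\le g(a)-cr$.*

**Proof.** Otherwise the infimum exceeds $g(a)-c'r$ for some $c'<c$. Apply Ekeland's principle with tolerance $\delta$, starting at $(0,0)$, to $g(a+v)+c't$ on the closed convex set $\{(t,v)\mid0\le t\le r,\ v\in tV\}$. The resulting point has $t<r$. At all points of the set with $t<r$, the directions $(1,u)$ with $u\in V$ are feasible. Hence (2.2) gives a regular subgradient $x^*$ of $g$ with $c'+\langle x^*,u\rangle\ge-4\delta$ for all $u\in V$. This is impossible for small $\delta$. $\triangle$

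In the rest of this section, $U\subset X$ is open, $f\colon U\to Y$ is Lipschitzian, and $\Lambda\subset Y^*$ is nonempty, convex, and weak\* compact. We write $f_y:=\langle y,f\rangle$ for $y\in\Lambda$ and $\psi:=\max_{y\in\Lambda}f_y$. Let $\ell>0$ be a common Lipschitz constant of the functions $f_y$.

**Lemma 6.2 (replacement of a small part of the supremum).** *Let $X$ be Asplund with a norm that is $C^1$ off the origin. Let $g$ be Lipschitzian on $U$, let $\delta,\varepsilon>0$, and let $x^{**}\in X^{**}$. For each $e\in\widehat\partial(g+\delta\psi)(x_0)$ with $x_0\in U$, there are $y\in\Lambda$, $x\in U$, and $e'\in\widehat\partial(g+\delta f_y)(x)$ such that*
$$\|e'-e\|\le4\ell\delta,\qquad\langle x^{**},e'-e\rangle>-\varepsilon.$$

**Proof.** We may assume that $e=0$ and $\|x^{**}\|\le1$. Suppose the conclusion fails. Put $H:=g+\delta\psi$, $H_y:=g+\delta f_y$, and $N:=3\ell\delta$. Fix $0<\alpha<\min\{\ell\delta/2,\varepsilon/12\}$ and a ball $B=\mathbb B_\rho(x_0)\subset U$ on which $H\ge H(x_0)-\alpha\|\cdot-x_0\|$. Define
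$$G_y(x):=\inf_{z\in B}\big(H_y(z)+N\|z-x\|\big).$$
These functions are $N$-Lipschitzian in $x$ and upper semicontinuous in $y$. Also, $H_y-H$ is $2\ell\delta$-Lipschitzian. Choosing $y$ with $f_y(x)=\psi(x)$, we obtain
$$\sup_yG_y(x)\ge H(x_0)-\alpha\|x-x_0\|\ \text{ on }B,\qquad\sup_yG_y(x_0)=H(x_0).\tag{6.1}$$

Let $x\in B':=\mathbb B_{\rho/24}(x_0)$ and $x^*\in\widehat\partial G_y(x)$. Let $z$ realize $G_y(x)$ up to $t^2$, where $t\downarrow0$. The inequality $H_y(z)\ge H_y(x_0)-(2\ell\delta+\alpha)\|z-x_0\|$ gives $\|z-x_0\|\le12\|x-x_0\|+o(1)$. Thus $\mathbb B_t(z)\subset B$ for small $t$, and
$$H_y(z+v)\ge G_y(x+v)-N\|z-x\|\ge H_y(z)+\langle x^*,v\rangle-o(t)\quad\text{for }\|v\|\le t.$$
By Ekeland's principle and (2.2), $x^*$ is a norm limit of regular subgradients of $H_y$. Since $\|x^*\|\le N<4\ell\delta$, our supposition implies that
$$\langle x^{**},x^*\rangle\le-\varepsilon\quad\text{for all }x^*\in\widehat\partial G_y(x),\ x\in B',\ y\in\Lambda.\tag{6.2}$$

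The nonempty compact subsets of $B'$ form a complete space in the Hausdorff metric. For $0<\beta<\alpha\rho/(24N)$, consider on this space the continuous function
$$\Phi(A):=\sup_y\min_{a\in A}G_y(a)+N\max\{\operatorname{diam}A,\beta\}+2\alpha\max_{a\in A}\|a-x_0\|.$$
By (6.1), $\Phi(A)\ge H(x_0)+\alpha\max_{a\in A}\|a-x_0\|$, while $\Phi(\{x_0\})=H(x_0)+N\beta$. Ekeland's principle with tolerance $\alpha$, started at $\{x_0\}$, therefore yields a set $A\subset\operatorname{int}B'$.

Let $J$ be the compact set of derivatives of the norm at the points of $A-A$ of norm at least $\beta/2$. Put
$$V:=\{u\in\mathbb B_X\mid|\langle j,u\rangle-\langle x^{**},j\rangle|\le\alpha/N\ \text{ for all }j\in J\}.$$
By Goldstine's theorem, $x^{**}$ lies in the weak\* closure of $V$. The norm is uniformly differentiable on compact sets avoiding the origin. Hence, for small $r>0$,
$$\operatorname{diam}(A+rV)\le\max\{\operatorname{diam}A,\beta\}+3\alpha r/N.$$
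By (6.2) and Lemma 6.1, for each $y$ there are $a\in A$ and $u\in V$ with
$$G_y(a+ru)<\sup_{y'}\min_AG_{y'}-\varepsilon r/2.$$
This inequality is open in $y$, so a finite set $V_0\subset V$ suffices for all $y\in\Lambda$. Consequently,
$$\Phi(A+rV_0)\le\Phi(A)-\varepsilon r/2+5\alpha r<\Phi(A)-\alpha r.$$
The Hausdorff distance between $A$ and $A+rV_0$ is at most $r$, so this contradicts the choice of $A$. $\triangle$

We now build a multiplier in small portions, in the manner of the conditional gradient method [7].

**Theorem 6.3 (norm estimate for supremum functions).** *Let $X$ and $X^*$ be Asplund, and let $x_0\in U$ be a local minimizer of $\psi+c\|\cdot-x_0\|$, where $c\ge0$. Then for every $c'>c$ there are $y\in\Lambda$, $x\in U$, and $x^*\in\widehat\partial f_y(x)$ with $\|x^*\|<c'$.*

**Proof.** Suppose first that $X$ is separable, so that $X^{**}$ is separable. By (2.2), $\psi$ has a regular subgradient $e_0$ on $U$ with $\|e_0\|<c'$. We show that $e_0$ lies in the norm closure $\Sigma$ of $\bigcup_{y\in\Lambda}\widehat\partial f_y(U)$. This claim is invariant under renorming, so we may use Lemma 6.2. Let $|\cdot|$ be an equivalent Fréchet smooth norm on $X^*$, and put
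$$\mathcal S:=\mathrm{cl}\big\{(t,e)\in[0,1]\times X^*\mid e\in\widehat\partial\big(tf_y+(1-t)\psi\big)(U)\ \text{ for some }y\in\Lambda\big\}.$$
For $\kappa>0$, apply Ekeland's principle to $|e-e_0|^2-\kappa t$ on $\mathcal S$, with tolerance $\kappa/(2+8\ell)$ and starting point $(0,e_0)$. The resulting point $(t,e)$ satisfies $|e-e_0|^2\le\kappa$.

Suppose that $t<1$, and let $-x^{**}$ be the derivative of $|\cdot-e_0|^2$ at $e$. Approximate $(t,e)$ within $\delta^2$ by a point of the set whose closure is $\mathcal S$, and apply Lemma 6.2 with $\varepsilon=\delta^2$. Since $\Lambda$ is convex, we obtain $(t',e')\in\mathcal S$ with
$$t'=t+\delta+o(\delta),\qquad\|e'-e\|\le4\ell\delta+o(\delta),\qquad|e'-e_0|^2\le|e-e_0|^2+o(\delta).$$
For small $\delta$ this contradicts the Ekeland inequality. Hence $t=1$, and (2.2) gives $e\in\Sigma$. Letting $\kappa\downarrow0$ yields $e_0\in\Sigma$.

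For general $X$, suppose the conclusion fails and take $c<c''<c'$. Let $x\in U$ and $0<r<d(x;X\setminus U)$. By Lemma 6.1 and compactness of $\Lambda$, there is a finite set $V(x,r)\subset\mathbb B_r(x)$ with
$$\min_{V(x,r)}f_y<f_y(x)-c''r\quad\text{for all }y\in\Lambda.$$
By countable iteration, construct a countable rational vector space that contains $x_0$ and contains $V(x,r)$ for all its points $x\in U$ and all admissible rational $r$. Let $X_0$ be its closure. All regular subgradients of the restrictions $f_y|_{U\cap X_0}$ have norm at least $c''$. This contradicts the separable case. $\triangle$

## 7 Applications to Well-Posedness and Optimality Conditions

We first pass from supremum functions to cone constraints, following the scheme of [17, Section 6].

**Proposition 7.1 (normalized multipliers).** *Let $X$ and $X^*$ be Asplund, let $g\colon X\to Y$ be Lipschitzian near $x_0$, and put $\psi(x):=d(g(x);-\Theta)$. Suppose that $\psi(x_0)>0$ and that $x_0$ locally minimizes $\psi+c\|\cdot-x_0\|$, where $c\ge0$. Then for every $\varepsilon>0$ there are $x\in\mathbb B_\varepsilon(x_0)$, $y^*\in\Xi$, and $x^*\in\widehat\partial\langle y^*,g\rangle(x)$ with $\langle y^*,g(x_0)\rangle\ge0$ and $\|x^*\|\le c+\varepsilon$.*

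**Proof.** By convex duality, $\psi$ is the maximum of $\langle y^*,g\rangle$ over $\Theta_+\cap\mathbb B_{Y^*}$. For $\delta\in(0,1)$ and $x$ near $x_0$, this maximum is attained on the convex weak\* compact set
$$\Lambda:=\{y^*\in\Theta_+\cap\mathbb B_{Y^*}\mid\langle y^*,g(x_0)\rangle\ge(1-\delta)\psi(x_0)\}.$$
Every element of $\Lambda$ has norm at least $1-\delta$. Take $\delta$ small, apply Theorem 6.3, and normalize the multiplier. $\triangle$

**Theorem 7.2 (exact scope of the scalarized criteria).** *Let $X$ be a Banach space, and let $\partial_\bullet$ be the regular, limiting, or approximate subdifferential. The following are equivalent:*

**(i)** *Both $X$ and $X^*$ are Asplund.*

**(ii)** *The regularity estimate* (R) *holds.*

**(iii)** *The multiplier rule* (L) *holds.*

*If* (i) *fails, then* (R) *and* (L) *already fail for $Y=\mathcal C[0,1]$ with its positive cone. Moreover,* (L) *then fails for a linear cost and a metrically regular constraint system.*

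**Proof.** Assume (i). It suffices to treat regular subgradients.

To prove (R), let $0<\kappa<\operatorname{reg}F(\bar x,0)$. There are $(x_n,y_n)\to(\bar x,0)$ with
$$d(x_n;F^{-1}(y_n))>\kappa\psi_n(x_n),\qquad\text{where }\ \psi_n(x):=d(f(x)-y_n;-\Theta).$$
Here $0<\psi_n(x_n)\to0$. For large $n$, Ekeland's principle gives a local minimizer $\hat x_n$ of $\psi_n+\kappa^{-1}\|\cdot-\hat x_n\|$ with $\|\hat x_n-x_n\|\le\kappa\psi_n(x_n)$. In particular, $\psi_n(\hat x_n)>0$.

Proposition 7.1 provides $y_n^*\in\Xi$ and regular subgradients of $\langle y^*_n,f\rangle$ of norm at most $\kappa^{-1}+1/n$ at points tending to $\bar x$. Since $\langle y_n^*,f(\hat x_n)-y_n\rangle\ge0\ge\langle y_n^*,f(\bar x)\rangle$, we have $\langle y_n^*,f(\bar x)\rangle\to0$. Thus the right-hand side of (1.2) is at least $\kappa$.

To prove (L), give $\mathbb R\times Y$ the maximum norm and put $g(x):=(\vartheta(x)-\vartheta(\bar x)+\delta^2,f(x))$. By local optimality, the distance from $g(x)$ to $-(\mathbb R_+\times\Theta)$ is positive on a neighborhood of $\bar x$ independent of $\delta$. It equals $\delta^2$ at $\bar x$. For small $\delta$, Ekeland's principle gives $x_0\in\mathbb B_\delta(\bar x)$ to which Proposition 7.1 applies with $c=\delta$. The resulting multiplier satisfies $\lambda+\|y^*\|=1$ and $0\ge\langle y^*,f(\bar x)\rangle\ge-O(\delta)$. This proves (L).

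Now suppose that (i) fails, and take $f$ from Theorem 5.1. By (b), the right-hand side of (1.2) at $\bar x=0$ is at most $1$. By (a), a fixed neighborhood of $0$ contains no solution of $f(x)\le-\delta$ for any $\delta>0$. Hence $\operatorname{reg}F(0,0)=\infty$, and (R) fails.

For (L), write $X\cong\mathbb R\times X'$ and apply Theorem 5.1 to the hyperplane $X'$. The origin is a local solution of
$$\text{minimize }\ r\ \text{ subject to }\ f(x)(t)-r\le0,\quad t\in[0,1].$$
This constraint system is metrically regular, because any violation is removed by increasing $r$ by its size. For $\lambda\ge0$ and a positive measure $\mu$ with $\lambda+\|\mu\|=1$, the Lagrangian is
$$(\lambda-\|\mu\|)\,r+\langle\mu,f\rangle(x).$$
If $\|\mu\|\ge1/3$, it is $\frac13$-steep everywhere by (b). Otherwise $(-1,0)$ is a $\frac13$-descent direction everywhere. By Proposition 2.1, its approximate subgradients are bounded away from zero, uniformly over all points and multipliers. Thus (L) fails. $\triangle$

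**Corollary 7.3 (classical decision spaces).** *For each of the three subdifferentials, each of* (R) *and* (L) *holds on a Banach lattice if and only if the lattice is reflexive. In particular, both fail on $c_0$, $\ell_1$, $L^1[0,1]$, $L^\infty[0,1]$, and $\mathcal C[0,1]$.*

**Proof.** Reflexive spaces and their duals are Asplund. A nonreflexive Banach lattice contains a copy of $c_0$ or $\ell_1$ [15, Theorem 1.c.5], and both of these have nonseparable biduals. Apply Proposition 2.2 and Theorem 7.2. $\triangle$

Since $c_0$ is a separable Asplund space, the estimate of [17, Theorem 6.1] does not extend to all Asplund decision spaces, even if its regular subgradients are replaced by limiting or approximate ones.

## References

[1] Aronszajn, N., Panitchpakdi, P.: Extension of uniformly continuous transformations and hyperconvex metric spaces, *Pacific J. Math.* **6**, 405–439 (1956)

[2] Baudier, F., Kalton, N.J., Lancien, G.: A new metric invariant for Banach spaces, *Studia Math.* **199**, 73–94 (2010)

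[3] Bourgain, J.: The metrical interpretation of superreflexivity in Banach spaces, *Israel J. Math.* **56**, 222–230 (1986)

[4] Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* **344**, 307–324 (1994)

[5] Deville, R., Godefroy, G., Zizler, V.: *Smoothness and Renormings in Banach Spaces*, Longman, Harlow (1993)

[6] Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* **30**, 51–56 (1989)

[7] Frank, M., Wolfe, P.: An algorithm for quadratic programming, *Naval Res. Logist. Quart.* **3**, 95–110 (1956)

[8] Glover, B.M., Craven, B.D.: A Fritz John optimality condition using the approximate subdifferential, *J. Optim. Theory Appl.* **82**, 253–265 (1994)

[9] Ioffe, A.D.: Approximate subdifferentials and applications 3: the metric theory, *Mathematika* **36**, 1–38 (1989)

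[10] Ioffe, A.D.: Metric regularity and subdifferential calculus, *Russian Math. Surveys* **55**, 501–558 (2000)

[11] James, R.C.: Weak compactness and reflexivity, *Israel J. Math.* **2**, 101–119 (1964)

[12] Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$, *J. Funct. Anal.* **194**, 332–346 (2002)

[13] Jourani, A., Thibault, L.: The approximate subdifferential of composite functions, *Bull. Austral. Math. Soc.* **47**, 443–455 (1993)

[14] Kirk, W.A.: Hyperconvexity of $\mathbb R$-trees, *Fund. Math.* **156**, 67–72 (1998)

[15] Lindenstrauss, J., Tzafriri, L.: *Classical Banach Spaces II*, Springer, Berlin (1979)

[16] Mordukhovich, B.S.: *Variational Analysis and Generalized Differentiation, I, II*, Springer, Berlin (2006)

[17] Mordukhovich, B.S., Nghia, T.T.A.: Nonsmooth cone-constrained optimization with applications to semi-infinite programming, *Math. Oper. Res.* **39**, 301–324 (2014)

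[18] Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions, *SIAM J. Optim.* **29**, 1714–1743 (2019)

[19] Stegall, C.: The Radon–Nikodým property in conjugate Banach spaces, *Trans. Amer. Math. Soc.* **206**, 213–223 (1975)

[20] Zheng, X.Y., Yang, X.Q.: Lagrange multipliers in nonsmooth semi-infinite optimization, *Math. Oper. Res.* **32**, 168–181 (2007)
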